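# Set Difference Saves Half a Dimension: Tight Worst-Case Rates for Extended Boolean Matrix Decomposition at Shatter Exponent d > 1

Claude

*Autonomous unpublished manuscript*

***Abstract*—Extended Boolean matrix decomposition (EBMD) describes each record as a union of concepts minus another union of concepts. It was introduced to need fewer concepts than Boolean matrix decomposition (BMD), which uses unions only. We determine the size of this gain in terms of the dimension of the data. Fix a real $d>1$ and a sufficiently large constant $K$, and consider the matrices in which any $t$ rows show at most $Kt^d$ distinct columns. To reconstruct all but an $\varepsilon$ fraction of the cells, the worst-case number of concepts is $\Theta(\varepsilon^{-(d-1/2)})$ for EBMD, against $\Theta(\varepsilon^{-d})$ for BMD and $\Theta(\varepsilon^{-(d-1)})$ for rounded real factorization. For exact decomposition of $n$ records, $O(n^{1-1/(2d)}\sqrt{\log n})$ concepts suffice, and the exponent is optimal. Polynomial-time algorithms attain the upper bounds. It follows that every hereditary class of matrices, other than the class of all matrices, has exact extended decompositions of polynomially sublinear size. We also characterize the hereditary classes for which unions alone achieve this. Concepts are arbitrary item sets in these results. If they must be observed records, the worst-case rate returns to $\Theta(\varepsilon^{-d})$.**

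## I. Introduction

A Boolean data set can be summarized by a short list of item sets, called concepts, together with a rule for assembling each record from them. In Boolean matrix decomposition (BMD) the rule is set union. Lu, Vaidya, Atluri and Hong [12] proposed extended Boolean matrix decomposition (EBMD), in which a record may also exclude concepts. They expected that fewer concepts would be needed and that records would have shorter descriptions. On their real data sets, the error of EBMD lay between that of BMD and that of a rounded singular value decomposition.

An example shows what exclusion can do. Take $n=q^2$ items, written as pairs $(x,y)\in[q]^2$ in lexicographic order. Let record $(\alpha,\beta)$ contain all items up to $(\alpha,\beta)$, as in a system of nested clearance levels. The matrix is triangular, and BMD needs $n$ concepts. EBMD needs at most $3\sqrt n$, because the record equals

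$$\big(\{x<\alpha\}\cup\{y\le\beta\}\big)\setminus\{x>\alpha\}. \tag{1}$$

On a uniformly random matrix, however, exclusion saves at most a constant factor. So on which data does set difference help, and by how much?

We measure the data by its shatter exponent $d$, a standard notion of dimension that is at most the VC dimension. For every real $d>1$ we obtain the following worst-case sizes. The lower bounds require the constant in the definition of the exponent to be large enough.

| Model | Error fraction $\varepsilon$, any matrix size | Exact, $n$ records |
|---|---|---|
| BMD | $\Theta(\varepsilon^{-d})$ | $n$ |
| **EBMD** | $\Theta(\varepsilon^{-(d-1/2)})$ | $n^{1-1/(2d)}$, within a factor $O(\sqrt{\log n})$ |
| Rounded real factorization | $\Theta(\varepsilon^{-(d-1)})$ | $\Theta(n^{1-1/d})$ |

The middle row is our main result. The other two follow from established methods and serve as baselines. Arbitrary real weights save one dimension over unions, and a single set difference saves exactly half of that. The descriptions are also short: in our exact decomposition, every record is a union of $O(\log n)$ concepts minus one concept.

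The saving in (1) is thus an instance of a general law. Forbidding any one submatrix, up to row and column order, makes EBMD polynomially sublinear. BMD is sublinear only if both an identity matrix and a triangular matrix are forbidden.

Section II reviews earlier work. Section III defines the problems and states the results. Section IV proves the lower bounds, and Section V gives the algorithms. Section VI classifies hereditary classes, and Section VII concludes.

## II. Related Work

BMD was studied in data mining as the discrete basis problem [15]. Its exact version is the Boolean rank, which is surveyed in [18] and is NP-hard to approximate within $n^{1-\eta}$ for every $\eta>0$ [8]. The work that introduced EBMD [12] gives hardness results and heuristics, with concepts either supplied or drawn from the observed records. The model was then applied to role mining with negative assignments [13], [20]. To our knowledge, no sublinear bound on the size of an EBMD was known for matrices of bounded VC dimension.

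Differences of unions of rectangles also form the second level of the Boolean hierarchy in communication complexity [19]. Longer alternations are the rectangle overlays of [17]. That literature is mainly concerned with separating complexity classes, where polynomial changes in the number of rectangles do not matter.

The closest earlier result is due to Alon, Moran and Yehudayoff [4]. They showed that $n\times n$ matrices of VC dimension $d\ge2$ have sign rank $O(n^{1-1/d})$, using the orderings of Welzl [22] and Chazelle and Welzl [9]. Alon [2] used these orderings for adjacency labels. Sign rank agrees, up to an additive constant, with the rounding rank of Neumann, Gemulla and Miettinen [16]. Every EBMD is a rounded factorization, so upper bounds for EBMD imply upper bounds for sign rank. Our lower bound shows that the exponent of [4] cannot be reached by EBMD at shatter exponent $d$.

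Several of our tools are borrowed. The algorithms use the same orderings and Haussler's packing lemma [10]. Lemma 4 is a hashing version of the covering argument for complements of sparse graphs, due to Alon [1] (see also [11]). The bounds for rounded factorization follow the polynomial and counting methods of [3], [4], [5]. Random constructions with polynomial shatter functions appear in [6]. The new ingredients are the two-level matrix of Section IV with its analysis, and the decompositions of Section V.

## III. EBMD and Dimension

Throughout, $A$ is an $m\times n$ Boolean matrix whose rows are items and whose columns are records. We identify a column with a subset of $[m]$, and a matrix with its set of 1-cells. A *rectangle* is a set of cells $I\times J$. A *line* is a row or a column.

**Definition 1 (Decompositions):** Let $C_1,\dots,C_k\subseteq[m]$ be arbitrary sets, called concepts. In an *$L$-layer decomposition of size $k$*, each column has the form

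$$((U_1\setminus U_2)\cup U_3)\setminus U_4\ \cdots$$

with $L$ terms, where each $U_\ell$ is a possibly empty union of concepts chosen for that column. A *BMD* has one layer, and an *EBMD* has two.

Thus a cell has value $\ell \bmod 2$, where $\ell$ is the last layer containing it, and value 0 if there is no such layer. The two-layer case is the product $C\odot X$ of [12]. An EBMD of size $k$ has the form $P\setminus N$, where $P$ and $N$ are each unions of $k$ rectangles. Conversely, $k$ rectangles distributed over the layers give a decomposition of size $k$, with their row sets as concepts.

**Definition 2 (Rounded factorization):** A *rounded factorization of size $k$* is obtained from a real matrix of rank at most $k$ by replacing entries at least $1/2$ with 1 and all others with 0.

Every layered decomposition is a rounded factorization of the same size. In a given column, assign the weight $(-1)^{\ell+1}(k+1)^\ell$ to a concept last used in layer $\ell$, and the weight 0 to an unused concept.

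**Definition 3 (Shatter exponent):** $\mathcal M(d,K)$ is the class of Boolean matrices in which, for every $t\ge1$, the restriction to any $t$ rows has at most $Kt^d$ distinct columns.

This class is closed under deleting, permuting and duplicating lines. The *VC dimension* of $A$ is the largest $t$ for which some $t$ rows show all $2^t$ patterns. By the Sauer–Shelah lemma, a matrix of VC dimension at most $D$ belongs to $\mathcal M(D,2^D)$.

### A. Problems

Fix $d>1$ and $K$. Implicit constants may depend on both.

**Problem 1 (Approximate summarization):** For each model, find the least $k$ such that every $A\in\mathcal M(d,K)$ has a representation $A'$ of size $k$ with $\|A-A'\|_1\le\varepsilon mn$. Denote the answers by $k_{\rm BMD}(\varepsilon)$, $k_{\rm EBMD}(\varepsilon)$ and $k_{\rm round}(\varepsilon)$.

Here $\|A-A'\|_1$ counts wrong cells, so the error fraction $\varepsilon$ is the measure $ER1$ of [12].

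**Problem 2 (Exact summarization):** Find the least $k$ such that every $A\in\mathcal M(d,K)$ with $n$ columns has an exact EBMD of size $k$.

### B. Results

For each real $d>1$ there is a constant $K_0(d)$ for which the following three theorems hold. The upper bounds hold for every $K$, and the lower bounds for every $K\ge K_0(d)$.

**Theorem 1:** As $\varepsilon\to0$,

$$k_{\rm BMD}(\varepsilon)=\Theta(\varepsilon^{-d}),\qquad k_{\rm EBMD}(\varepsilon)=\Theta(\varepsilon^{-(d-1/2)}),\qquad k_{\rm round}(\varepsilon)=\Theta(\varepsilon^{-(d-1)}).$$

For fixed $d$ and $K$, the representations can be found deterministically in time polynomial in $m$, $n$ and $1/\varepsilon$.

**Theorem 2:** Every $A\in\mathcal M(d,K)$ with $n\ge2$ columns has an exact EBMD of size $O(n^{1-1/(2d)}\sqrt{\log n})$, computable in deterministic polynomial time. Each column includes $O(\log n)$ concepts and excludes one. Some such matrices with at most $n^2$ rows require size $\Omega(n^{1-1/(2d)})$, and some with $n$ rows require size $\Omega(n^{1-1/(2d)}/\log n)$.

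The third theorem concerns additional layers, and the simplification in [12] that concepts be observed records.

**Theorem 3:** In Problem 1, as $\varepsilon\to0$:

(a) With $L\ge2$ layers, size $O(L\,\varepsilon^{-(d-1+1/L)}\log(1/\varepsilon))$ suffices. With unrestricted $L$, the answer lies between $\Omega(\varepsilon^{-(d-1)})$ and $O(\varepsilon^{-(d-1)}\log^2(1/\varepsilon))$.

(b) If the concepts must be columns of $A$, the answer is $\Theta(\varepsilon^{-d})$, however many layers are allowed.

### C. Known Tools

Besides Chernoff's bound and the theorems of König and Ramsey, we use three published results.

**Fact 1 (Packing [10], [14, Ch. 5]):** Let $A\in\mathcal M(d,K)$ and $0<\delta\le1$. Any set of columns with pairwise Hamming distances greater than $\delta m$ has size $O(\delta^{-d})$.

**Fact 2 (Ordering [9], [22], [14, Ch. 5]):** Let $A\in\mathcal M(d,K)$ with $d>1$. Its columns can be ordered in polynomial time so that every row changes value $O(n^{1-1/d})$ times.

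**Fact 3 (Warren [21]):** If $q\ge v$, then $q$ real polynomials of degree at most 2 in $v$ variables take at most $(8eq/v)^v$ sign patterns in $\{-1,1\}^q$.

We also note that $A\in\mathcal M(d,K)$ has $n^{O(1)}$ distinct rows. If the rows show all patterns on some $2^t$ columns, then $t$ suitable rows distinguish those columns, so $2^t\le Kt^d$. This bounds the VC dimension of the transpose, and the Sauer–Shelah lemma applies.

## IV. Lower Bounds

Let $b$ be a large integer, and put

$$p=b^{-1/d},\qquad m=b^4.$$

As $b\to\infty$ we have $p\to0$ and $pb\to\infty$. "With high probability" refers to this limit. Let $R$ be a random $m\times b$ matrix whose cells are 1 independently with probability $p$. We write $R_v$ for its $v$th column.

### A. The Two-Level Matrix

Let $H,W^1,\dots,W^b$ be independent copies of $R$. The matrix $A^*$ has $m$ rows and $n=b^2$ columns, indexed by pairs $(v,w)\in[b]^2$. The columns with a common $v$ form a *group*. The set of **zeros** of column $(v,w)$ is

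$$H_v\setminus W^v_w .$$

Let $G$ be the set of cells $(i,(v,w))$ with $i\in H_v$, and let $S$ be the set of 1-cells in $G$. All cells outside $G$ are 1. Given $H$, each cell of $G$ lies in $S$ independently with probability $p$.

The two levels obstruct different operations. The ones outside $G$ force excluded concepts to be small, so that exclusions carry little information about $S$. The included concepts must then separate $S$ from the rest of $G$.

We must first show that the second level does not raise the shatter exponent. This requires a moment bound that holds for all row sets at once.

**Lemma 1:** There is $K_1=K_1(d)$ such that, for large $b$, with probability at least $1-2b^{-3}$, every nonempty $T\subseteq[m]$ satisfies

$$\sum_{v:\ |R_v\cap T|>d}|R_v\cap T|^d\le K_1|T|^d. \tag{2}$$

*Proof.* Fix $T$ of size $t$, and let $x_v=|R_v\cap T|$. The columns with $x_v\le8tp$ contribute at most $b(8tp)^d=8^dt^d$. Define $g(a)=a^d$ for $a>\max(d,8tp)$, and $g(a)=0$ otherwise. Put

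$$\gamma=1-\frac{d}{\lfloor d\rfloor+1},\qquad \lambda=\frac\gamma4\,t^{1-d}\ln\frac1p .$$

Consider an integer $a$ with $\max(d,8tp)<a\le t$, and let $\alpha=a/t$. For small $p$,

$$\tfrac14\,\alpha^{d-1}\ln(1/p)\le\ln\big(\alpha/(ep)\big). \tag{3}$$

Indeed, if $\alpha\ge\sqrt p$, the right side is at least $\frac12\ln(1/p)-1\ge\frac14\ln(1/p)$. If $\alpha<\sqrt p$, the left side is at most 1, while the right side exceeds $\ln(8/e)>1$.

Multiplying (3) by $\gamma a$ gives $e^{\lambda a^d}\le(a/(etp))^{\gamma a}$. Also $\Pr[x_v=a]\le(etp/a)^a$ and $(1-\gamma)a\ge d$. Hence

$$a^de^{\lambda a^d}\Pr[x_v=a]\le a^d\Big(\frac{etp}a\Big)^{(1-\gamma)a}\le(etp)^d\Big(\frac e8\Big)^{(1-\gamma)a-d}.$$

Summing over $a$ and using $e^z\le1+ze^z$, we get $\mathbb E\,e^{\lambda g(x_v)}\le1+c\lambda(tp)^d$ for some $c=c(d)$. The $x_v$ are independent and $bp^d=1$, so

$$\mathbb E\exp\Big(\lambda\sum_vg(x_v)\Big)\le\exp(c\lambda t^d).$$

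By Markov's inequality, $\sum_vg(x_v)$ exceeds $(c+28d/\gamma)t^d$ with probability at most $\exp(-7dt\ln(1/p))=b^{-7t}$. There are at most $b^{4t}$ sets of size $t$, and $\sum_{t\ge1}b^{-3t}\le2b^{-3}$. □

**Lemma 2:** There is $K_0=K_0(d)$ such that $R,A^*\in\mathcal M(d,K_0)$ with high probability.

*Proof.* A set of size $t$ has at most $(2t)^d$ subsets of size at most $d$. Thus a matrix satisfying (2) belongs to $\mathcal M(d,K_2)$, where $K_2=2^d+K_1$. With high probability, $R$, $H$ and all the $W^v$ satisfy (2).

Fix a set $T$ of $t$ rows, and count the zero sets of the columns of $A^*$ within $T$. The groups with $|H_v\cap T|\le d$ give at most $(2t)^d$ sets altogether. In any other group, the zero set is determined by the restriction of $W^v_w$ to $H_v\cap T$. That group therefore gives at most $K_2|H_v\cap T|^d$ sets. By (2) for $H$, the total is at most $(2^d+K_1K_2)t^d$. □

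### B. EBMD

The next lemma says that few rectangles cannot pick out a sparse random subset of a fixed region.

**Lemma 3:** Let $Q$ be a fixed set of cells in an $m\times n'$ array. Let $Z\subseteq Q$ contain each cell independently with probability $p\le1/50$. Let $k\ge1$ and $a_0\ge50pmk$. The probability that some union $P$ of $k$ rectangles satisfies

$$|P\cap Z|\ge a_0\quad\text{and}\quad|P\cap Q|\le2|P\cap Z| \tag{4}$$

is at most $2^{kn'+1-a_0}$.

*Proof.* Suppose that $P$ satisfies (4), and put $a=|P\cap Z|$. Cut each rectangle $I\times J$ into strips $\{i\}\times J$. For each cell of $P\cap Z$, keep one strip containing it. The union $P'$ of the kept strips has $|P'\cap Z|=a$ and $|P'\cap Q|\le2a$.

There are at most $2^{kn'}$ choices of the $k$ column sets. There are then at most $\binom{mk+a}{a}\le(e(1+mk/a))^a$ choices of at most $a$ strips. A fixed $P'$ with $|P'\cap Q|\le2a$ contains $a$ cells of $Z$ with probability at most $(4p)^a$. The probability for this value of $a$ is therefore at most

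$$2^{kn'}\big(4e(p+pmk/a)\big)^a\le2^{kn'}(8e/50)^a\le2^{kn'-a}.$$

Summing over $a\ge a_0$ proves the lemma. □

**Theorem 4:** Let $\mu=mnp^2$. With high probability, every EBMD of size at most $np/100$ differs from $A^*$ in more than $\mu/10$ cells.

*Proof.* Put $k=\lfloor np/100\rfloor$. With high probability, $0.9mp\le|H_v|\le1.1mp$ for all $v$. Condition on such an $H$. Since $mp^2\ge b^2$, with high probability every column contains at least $0.8mp^2$ cells of $S$.

Suppose that this holds, and that an EBMD $P\setminus N$ of size $k$ makes at most $\mu/10$ errors. Call a column *good* if it has at most $mp^2$ errors. At least $0.9n$ columns are good. Let $Q$ be the set of cells of $G\setminus N$ in good columns.

A correctly reconstructed cell of $S$ in a good column lies in $P\cap Q$. Hence

$$|P\cap Q\cap S|\ge0.72\mu-0.1\mu\ge\mu/2 .$$

Every cell of $(P\cap Q)\setminus S$ is an error, so there are at most $\mu/10$ such cells. Thus (4) holds with $Z=Q\cap S$ and $a_0=\mu/2\ge50pmk$.

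The set $Q$ may depend on $S$, but we claim that it belongs to a small family depending only on $H$. Consider a concept excluded by a good column $(v,w)$. Each of its elements outside $H_v$ causes an error in that column, so it has at most $mp^2$ such elements. For large $b$, the number of possibilities for this concept is at most

$$b\cdot2^{1.1mp}\,(e/p^2)^{mp^2}\le2^{2mp}.$$

The set $Q$ is determined by which columns are good, which concepts each good column excludes, and the contents of those concepts. So the family has at most $2^{n+kn+2kmp}$ members.

Apply Lemma 3 to each member. Since $2kmp\le\mu/50$, the probability that (4) holds for any of them is at most

$$2^{\,n+2kn+1+\mu/50-\mu/2}.$$

Finally, $m=n^2$ gives $kn\le n^2p=\mu/(np)=o(\mu)$. The probability therefore tends to 0. □

Given $\varepsilon$, take $b=\lfloor(10\varepsilon)^{-d/2}\rfloor$. Then $\mu/10\ge\varepsilon mn$ and $np=b^{2-1/d}=\Theta(\varepsilon^{-(d-1/2)})$. Together with Lemma 2, this proves the EBMD lower bound in Theorem 1.

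Since $np=n^{1-1/(2d)}$, it also proves the first lower bound in Theorem 2. Values of $n$ that are not squares are handled by duplicating lines, here and in the next theorem.

**Theorem 5:** With high probability, every exact EBMD of the first $n$ rows of $A^*$ has size $\Omega(np/\log n)$.

*Proof.* Work within these rows. Put $u=\lceil6p^{-1}\ln n\rceil$ and $u'=\lceil5d\rceil$. The following properties hold with high probability.

(i) *No $u\times u$ submatrix is all zero.* Given $H$, the cells are independently 1 with probability at least $p$. The failure probability is at most $n^{2u}e^{-pu^2}$.

(ii) *No $u\times u$ submatrix with columns in distinct groups is all one.* Its cells are independently 0 with probability $p(1-p)\ge p/2$. The failure probability is at most $n^{2u}e^{-pu^2/2}$.

(iii) *$S$ contains no $u'\times u'$ rectangle.* The failure probability is at most $n^{2u'}p^{u'^2}\le b^{-u'}$.

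(iv) *Covering $S$ takes at least $n/2$ lines.* Otherwise some submatrix with at least $n/2$ rows and $n/2$ columns misses $S$. Its column set has at least $b/4$ members in each of at least $b/4$ groups. Each pair of a row and such a group independently contains a cell of $S$ with probability at least $p(1-(1-p)^{b/4})\ge p/2$. The failure probability is at most $4^ne^{-npb/16}$.

Now take an exact EBMD of size $k$. Its excluded rectangles are all zero, so by (i) they can be covered by $ku$ lines. Delete these lines. What remains of each included rectangle is all one.

Suppose that one of these remainders contains $uu'$ cells of $S$, no two on a line. By (ii), these cells lie in fewer than $u$ groups, so $u'$ of them lie in one group $v$. Their rows belong to $H_v$. Hence they span a $u'\times u'$ rectangle in $S$, contradicting (iii).

By König's theorem, $uu'$ lines therefore cover the cells of $S$ in each remainder. So $S$ is covered by $k(u+uu')$ lines, and (iv) gives the bound. □

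### C. The Baselines

**Theorem 6:** Let $\nu=mbp$. With high probability, each of the following differs from $R$ in more than $\nu/10$ cells:

(a) every BMD of size at most $b/100$;

(b) every rounded factorization of size at most $bp/(10d)$;

(c) every layered decomposition whose concepts are at most $b/2$ columns of $R$.

*Proof.* Note that $\nu\ge b^4$. With high probability, $0.9\nu\le|R|\le1.1\nu$. A matrix $A'$ with at most $\nu/10$ errors then has $|A'\cap R|\ge0.8\nu$ and $|A'|\le1.2\nu$.

Part (a) follows from Lemma 3, with $Q$ the set of all cells and $a_0=\nu/2$.

For (b), put $k=\lfloor bp/(10d)\rfloor$. Scaling a real matrix by a factor slightly above 1 removes entries equal to $1/2$ and preserves its rounding. Apply Fact 3 to the $mb$ polynomials $\langle x_i,y_j\rangle-1/2$ in $(m+b)k$ variables. It leaves at most $(8eb)^{2mk}\le(8e/p)^{\nu/5}$ candidates $A'$. A fixed candidate with $|A'|\le1.2\nu$ contains $0.8\nu$ cells of $R$ with probability at most $2^{1.2\nu}p^{0.8\nu}$. The product of these bounds is at most $(5p^{0.6})^\nu$, which tends to 0.

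For (c), only the last use of a concept in a column matters. Each column is therefore described by a list of at most $b$ signed column indices. This gives at most $2^b(2b+1)^{b^2}$ descriptions in all. Fix one, and condition on its concept columns. The remaining cells, at least $mb/2$ of them, are wrong independently with probability at least $p$. By Chernoff's bound, at most $\nu/4$ are wrong with probability at most $e^{-\nu/16}$. A union bound finishes the proof. □

Taking $b=\lfloor(10\varepsilon)^{-d}\rfloor$ gives all remaining lower bounds in Theorems 1 and 3. For Theorem 3(a), recall that layered decompositions are rounded factorizations.

The exact baseline lower bounds in the table of Section I come from part (b) with $b=n$, and from the identity matrix, which belongs to $\mathcal M(1,2)$.

## V. Algorithms

After ordering the columns by Fact 2, a row is constant on most short blocks of columns. One excluded concept per block removes the zeros of the rows that vanish there. The included concepts then have to avoid only the few zeros that remain, which lets distant blocks share concepts.

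### A. Avoiding a Sparse Set

Suppose that the columns are partitioned into *blocks*. A *piece* is a set $\{i\}\times B$, where $i$ is a row and $B$ is a block. A piece is *pure* if $A$ is constant on it, and *mixed* otherwise.

**Lemma 4:** Let $f\ge1$ and $r\ge0$ be integers. Suppose that at most $f$ pieces in each row are *forbidden*, and that some of the other pieces are *targets*. There are at most $2fr$ rectangles that meet no forbidden piece and cover all but at most a $2^{-r}$ fraction of the targets. Each column meets at most $r$ of them. They can be found in time polynomial in $m,n,f,r$.

*Proof.* Choose $\phi$ from a universal family of hash functions from the blocks to $[2f]$, so that two blocks collide with probability at most $1/(2f)$. Families of polynomial size are given in [7].

Form one rectangle for each hash value. Its columns are those of the blocks with this value. Its rows are those with no forbidden piece in these blocks.

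A target is missed only if its block collides with a forbidden block of its row, which has probability at most $1/2$. By trying all $\phi$, we cover at least half of the targets. Perform $r$ such rounds, each on the targets still uncovered. □

In the next two lemmas, every row of $A$ changes value at most $s$ times, where $1\le s\le n$ is an integer. Blocks consist of consecutive columns and are cut from the left, so the last block may be short. For any block length, a row has at most $s$ mixed pieces.

### B. Exact Decomposition

**Lemma 5:** Let $L\ge2$ and $1\le w\le n$ be integers, and put $r=\lfloor\log_2(mn)\rfloor+1$. In time polynomial in $m,n,L$ one can find an exact $L$-layer decomposition of size at most

$$\lceil n/w^{L-1}\rceil+2(L-1)swr .$$

Each column uses one concept in layer $L$ and at most $r$ in every other layer.

*Proof.* Layer $\ell$ uses blocks of length $w^{\ell-1}$. Its targets are the pure pieces of value $\ell\bmod2$. For $\ell<L$, each piece lies in a unique *parent* piece of layer $\ell+1$.

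In layer $L$, use one rectangle per block, consisting exactly of that block's targets. In layer $\ell<L$, forbid the pieces that are not targets and have a mixed parent. There are at most $sw$ of them in a row. Since $2^r>mn$, Lemma 4 covers all targets with $2swr$ rectangles.

Every 1-cell is a target of layer 1, so a cell in no layer is correctly reconstructed as 0. Now let $\ell$ be the last layer containing some cell, and suppose that its true value is not $\ell\bmod2$. Its piece is then not a target, so $\ell<L$. The piece is not forbidden, so its parent is pure. That parent has value $(\ell+1)\bmod2$ and is therefore covered in layer $\ell+1$. This contradicts the choice of $\ell$. □

*Proof of the upper bound in Theorem 2.* Merge equal rows, so that $r=O(\log n)$. Fact 2 gives $s=O(n^{1-1/d})$. Apply Lemma 5 with $L=2$ and $w=\lceil\sqrt{n/(sr)}\,\rceil$. The size is

$$O(\sqrt{nsr}+sr)=O(n^{1-1/(2d)}\sqrt{\log n}).\qquad\square$$

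For general $L$, the choice $w=\lceil(n/s)^{1/L}\rceil$ gives exact size

$$O\big(L\,n^{1-1/d+1/(Ld)}\log n\big). \tag{5}$$

### C. Approximate Decomposition

To match Theorem 4 we must remove the logarithm. Algorithm 1 does so by treating long and short runs of ones separately. A *$j$-piece* is a piece for blocks of length $2^j$, and its parent is the $(j+1)$-piece containing it.

**Algorithm 1** Approximate EBMD

```
Input:  a matrix with n columns and at most s changes per row
Output: included and excluded rectangles
Choose h with sqrt(n/s) <= 2^h < 2 sqrt(n/s)
for each block of length 2^h do
    Include the rectangle formed by its all-one pieces
    Exclude the rectangle formed by its all-zero pieces
end for
for j = 0, ..., h-1 do
    Forbid each j-piece that contains a 0 and lies in a mixed h-piece
    Take as targets the all-one j-pieces with a mixed parent
    Include the rectangles of Lemma 4 with f = s 2^(h-j) and r = 2j
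end for
```

**Lemma 6:** Algorithm 1 returns an EBMD of size $O(\sqrt{ns})$ with at most $2sm$ errors.

*Proof.* A row has at most $s$ mixed $h$-pieces, so the stated value of $f$ is valid. The size is at most

$$2\lceil n/2^h\rceil+\sum_{j<h}4js\,2^{h-j}\le2\lceil n/2^h\rceil+8s2^h=O(\sqrt{ns}).$$

A 0-cell in a pure $h$-piece is excluded. A 0-cell in a mixed $h$-piece is never included. So all zeros are reconstructed correctly.

No 1-cell is excluded. Each 1-cell lies in an all-one $h$-piece, which is included, or in a target of some level $j<h$. A mixed parent has at most one all-one child, so each level has at most $sm$ targets. At most a $4^{-j}$ fraction of those at level $j$ are missed, and each has at most $2^j$ cells. The number of errors is at most $\sum_j2^{-j}sm\le2sm$. □

*Proof of the upper bounds in Theorems 1 and 3.* Given $\delta$, greedily choose a maximal set of columns with pairwise distances greater than $\delta m$, and call them *centers*. Assign each column to a center within distance $\delta m$. By Fact 1, the number of centers is at most an integer $M=\Theta(\delta^{-d})$.

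*BMD and observed records.* Take $\delta=\varepsilon$ and use the centers as concepts.

*Rounded factorization.* Take $\delta=\varepsilon$ and order the centers by Fact 2, with $s=O(M^{1-1/d})$ changes per row. A row with changes at the half-integers $\theta_1,\theta_2,\dots$ is the rounding of $\frac12\pm\prod_a(x-\theta_a)$, where $x$ is the position of the center. These polynomials have degree at most $s$, so the rank is at most $s+1=O(\varepsilon^{-(d-1)})$. Give each column the values of its center. Applied to all $n$ columns, the same argument gives exact size $O(n^{1-1/d})$, as in [4].

*Several layers.* Take $\delta=\varepsilon$ and apply (5) to the centers. For unrestricted $L$, choose $L=\lceil\log_2(1/\varepsilon)\rceil$.

*EBMD.* If $n_c$ columns are assigned to center $c$, take $\lceil n_cM/n\rceil$ copies of $c$. These copies form a matrix in $\mathcal M(d,K)$ with at most $2M$ columns. Order it by Fact 2, so that $s=O(M^{1-1/d})$, and run Algorithm 1. The size is

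$$O(\sqrt{Ms})=O(\delta^{-(d-1/2)}).$$

Reconstruct each original column by the copy of its center with the fewest errors. Center $c$ has at least $n_cM/n$ copies, so the total error is at most

$$\delta mn+\frac nM\cdot2sm=O(\delta)\,mn .$$

Taking $\delta$ to be a small constant multiple of $\varepsilon$ completes the proof. □

## VI. Hereditary Classes

A class of Boolean matrices is *hereditary* if it is closed under taking submatrices and permuting rows and columns. Let $I_h$ be the $h\times h$ identity matrix. Let $T_h$ be the $h\times h$ matrix with ones exactly on and below the diagonal. Constants in this section depend on the class.

**Theorem 7:** Let $\mathcal H$ be hereditary. Let $\beta(n)$ and $\xi(n)$ be the worst-case sizes of an exact BMD and an exact EBMD of its $n\times n$ members. Exactly one of the following holds.

(i) $\mathcal H$ omits some $I_h$ and some $T_{h'}$. Then $\beta(n)$ and $\xi(n)$ are $O(n^{1-c})$ for some $c>0$.

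(ii) $\mathcal H$ contains every $I_h$ or every $T_h$, but omits some matrix. Then $\beta(n)=n$, while $\xi(n)=O(n^{1-c})$ for some $c>0$.

(iii) $\mathcal H$ contains all matrices. Then $\beta(n)=n$ and $\xi(n)\ge n/\log_26$.

*Proof.* Always $\xi(n)\le\beta(n)\le n$. In $I_n$ and $T_n$, no all-one rectangle contains two diagonal cells. Hence $\beta(n)=n$ in cases (ii) and (iii). There are at most $2^{nk}3^{nk}$ extended decompositions of size $k$ and there are $2^{n^2}$ matrices, which proves (iii).

For (ii), take an omitted matrix and add rows to make its columns distinct. Suppose that it now has $t$ rows. It is still omitted, and it occurs, up to order, in every matrix of VC dimension at least $t$. So $\mathcal H$ has bounded VC dimension, and Theorem 2 applies.

For (i) we use a sunflower-type argument. Call a sequence of 1-cells $(i_1,j_1),(i_2,j_2),\dots$ a *staircase* if cell $(i_a,j_{a'})$ is 0 whenever $a<a'$. Its rows are distinct, and so are its columns. Color the pair $a<a'$ by the value of cell $(i_{a'},j_a)$. A monochromatic set yields an identity or a triangular submatrix. By Ramsey's theorem, staircases in $\mathcal H$ have length at most some constant $\rho$.

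Put $w=n^{1/(\rho+2)}$, and let $Y$ be any set of at least $w^{\rho+1}$ columns. While some row has both a one in $Y$ and more than $|Y|/w$ zeros in $Y$, record one such 1-cell and shrink $Y$ to the columns of those zeros. The recorded cells form a staircase, so the process stops with $|Y|\ge w$.

Each row now either vanishes on $Y$ or has at most $|Y|/w$ zeros there. Apply Lemma 4 to the rows of the second kind, with single-column blocks, zeros forbidden and ones as targets. This represents the columns of $Y$ exactly by unions of $O((|Y|/w)\log n)$ concepts.

Remove $Y$ and repeat on the remaining columns. Once fewer than $w^{\rho+1}$ remain, make each its own concept. The total size is

$$O\big((n/w)\log n+w^{\rho+1}\big)=O(n^{1-1/(\rho+2)}\log n).\qquad\square$$

## VII. Conclusion

For data of shatter exponent $d>1$, one set difference lowers the worst-case exponent of summarization from $d$ to $d-1/2$, and no further. It also gives polynomially sublinear exact summaries in every proper hereditary class. These gains require concepts that are not observed records. Our bounds are worst-case guarantees, and the algorithms need not find the smallest decomposition of a particular input.

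Three questions remain. The first is the factor $\sqrt{\log n}$ between the bounds of Theorem 2. The second is the optimal exponent for each fixed $L\ge3$, which we place only between $d-1$ and $d-1+1/L$. The third is the optimal exponent when $d$ is the VC dimension itself. Our upper bounds apply in that setting, but the two-level matrices may have VC dimension larger than their shatter exponent.
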